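# Efficient embedding quantum kernels are universal if and only if BQP = PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel is an inner product of feature vectors, but an algorithm that evaluates it need not produce those vectors. Gil-Fuster, Eisert, and Dunjko asked whether quantum computers close this gap: can every efficient quantum kernel be approximated by the overlap of efficiently preparable feature states? We prove that the answer is yes if and only if $\mathsf{BQP}=\mathsf{PSPACE}$. First, we show that every efficient kernel has an approximate feature map computable in polynomial space. Second, we construct a smooth, classically efficient kernel for which any sufficiently accurate quantum embedding decides quantified Boolean formulas. This holds for pure and mixed feature states, with offsets and polynomial rescaling allowed. We also settle the question for families of smooth shift-invariant kernels, where universality is equivalent to $\mathsf{PromiseBQP}=\mathsf{PromiseQCMA}$.

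## I. Introduction

Kernel methods learn linear models in large feature spaces while accessing the data only through inner products. Classically, these inner products are often computed by a shortcut that never forms the feature vectors. Quantum kernel methods usually work the other way around [2, 3]. They prepare a state $\rho(x)$ for each input and estimate $\operatorname{tr}\{\rho(x)\rho(x')\}$. The resulting functions are called *embedding quantum kernels* (EQKs).

Gil-Fuster, Eisert, and Dunjko [1] asked whether anything is lost by this restriction. They showed that nothing is lost when running time is ignored. They also gave efficient embeddings for composition kernels, and for smooth shift-invariant kernels whose spectral measure can be sampled. The general problem, their Question 1, was left open:

*If a quantum computer can evaluate a kernel efficiently, can it also approximate that kernel efficiently as an EQK?*

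The task looks easier than a typical search problem, because all inner products of the desired vectors are known in advance. We show that it is as hard as any polynomial-space computation. We make three contributions:

1. We prove that efficient EQKs are universal exactly when $\mathsf{BQP}=\mathsf{PSPACE}$. The answer is therefore negative under the weakest assumption that could imply it.
2. We construct a complete kernel. It is smooth and classically efficient, and if it has an efficient embedding, then every efficient quantum kernel has one.
3. We prove that universality for smooth shift-invariant families is equivalent to $\mathsf{PromiseBQP}=\mathsf{PromiseQCMA}$. Barring this collapse, the sampling hypothesis of Ref. [1] cannot be dropped.

Section II gives the definitions and Section III discusses earlier work. Section IV states the main theorem and derives it from three ingredients. The central one, the complete kernel, is built in Section V, and the other two are proved in the appendices. Section VI treats shift-invariant kernels. Sections VII and VIII contain open problems and a summary.

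## II. Preliminaries

### A. Notation

We write $\|\cdot\|_F$ for the Frobenius norm and $H$ for the Hadamard gate. For a bit string $w$, we set $H^w=\bigotimes_iH^{w_i}$. For a linear map $Z$ from $\mathbb R^N$ to a Hilbert space, we set
$$\|Z\|_{\rm av}^2=\frac1N\sum_y\|Z|y\rangle\|^2 .$$
Multiplying $Z$ on the right by an orthogonal matrix preserves this norm, and multiplying by an orthogonal projector does not increase it. We ignore the exponentially small errors of compiling circuits into a fixed gate set.

### B. Efficient kernels

A kernel is a symmetric positive semidefinite (PSD) function, here normalized by $k(x,x)\le1$. We consider *families* $\{k_z\}$ indexed by a set of bit strings $z$, with scale parameter $s=|z|$. A *sequence* $\{k_s\}_{s\in\mathbb N}$ is the case $z=1^s$.

The domain is $[0,1]^d$ with $d=\mathrm{poly}(s)$, and the Lipschitz constant is at most $2^{\mathrm{poly}(s)}$. Algorithms read finitely many digits of each coordinate.

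**Definition 1 (Efficient kernel [1]).** A family is *quantum efficient* if a quantum algorithm, given $z,\varepsilon,x,x'$, estimates $k_z(x,x')$ within $\varepsilon$ with probability at least $2/3$ in time $\mathrm{poly}(s,1/\varepsilon)$. It is *classically efficient* if a randomized classical algorithm does so.

A kernel on $\{0,1\}^d$ extends to $[0,1]^d$ as $\mathbb E\,k(X,X')$, where all bits of $X,X'$ are independent with means $x,x'$. The extension is a multilinear polynomial, and it is a kernel because feature vectors can be averaged. Its partial derivatives of order $j$ are at most $2^j$ in magnitude. It inherits efficiency by sampling.

An *$\varepsilon$-feature map* of $k$ is a map $F$ into a real Hilbert space with $|\langle F(x),F(x')\rangle-k(x,x')|\le\varepsilon$ for all $x,x'$. For real coefficients $\lambda_x$, it satisfies
$$\Big|\,\Big\|\sum_x\lambda_xF(x)\Big\|^2-\sum_{x,x'}\lambda_x\lambda_{x'}k(x,x')\Big|\le\varepsilon\|\lambda\|_1^2. \tag{1}$$

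A kernel on bit strings is *antipodal* if $k(\bar x,x')=-k(x,x')$, where $\bar x$ is $x$ with its first bit flipped.

### C. Embedding quantum kernels

Overlaps of states are nonnegative, so a universality statement must allow some normalization. We allow a generous one.

**Definition 2 (Efficient EQK).** An EQK is a function
$$\kappa(x,x')=a\,p(x)p(x')\left(\operatorname{tr}\{\rho(x)\rho(x')\}-c\,2^{-n}\right)-b. \tag{2}$$
Here $\rho(x)$ is an $n$-qubit state prepared from $x$ by a circuit that may discard qubits, and $p(x)$ is the acceptance probability of a second circuit. The numbers $a>0$ and $b$ are rational, and $c\in\{0,1\}$.

A family is *embedding efficient* if a quantum algorithm, given $z$ and $\varepsilon$, outputs such circuits and constants in time $\mathrm{poly}(s,1/\varepsilon)$, with $a\le\mathrm{poly}(s,1/\varepsilon)$, so that $\sup|\kappa-k_z|\le\varepsilon$ with probability at least $2/3$.

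Equation (2) includes fidelity kernels, their affine rescalings, and the weighted form $g(x)g(x')(2^n\operatorname{tr}\{\rho(x)\rho(x')\}-1)$ of Ref. [1]. The bound on $a$ is what makes polynomially many SWAP tests enough to estimate $\kappa$. Requiring accuracy only almost everywhere gives the same notion, since $k_z$ is continuous and $\kappa$ is constant on small boxes.

## III. Related work

Our starting point is Ref. [1]. Its efficient constructions use random Fourier features [5] and cover the projected quantum kernel [4]. Shin, Sweke, and Jeong [6] later described EQKs as entangled tensor kernels, and Ref. [7] is a recent review. We know of no published answer to Question 1 of Ref. [1].

Two classical lines of work are close. Balcan, Blum, and Vempala [8] turn a kernel and unlabeled samples into features that approximately preserve linear separability. They show that black-box access to the kernel alone does not suffice. Blass and Gurevich [9] asked whether efficiently decidable equivalence relations have efficiently computable complete invariants, which are exact feature maps for $0/1$-valued kernels. Fortnow and Grochow [10] used Simon's algorithm [11] to show that this would imply $\mathsf{UP}\subseteq\mathsf{BQP}$, and we adapt their reduction in Section VI. Such invariants can always be computed with an $\mathsf{NP}$ oracle [9], so reaching $\mathsf{PSPACE}$ calls for a different kind of kernel.

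Our construction starts from Shamir's theorem $\mathsf{IP}=\mathsf{PSPACE}$ [12]. It hides information in Hadamard correlations, as in the Forrelation problem [13]. Its guiding idea, a proof that can be checked locally while local views reveal nothing, is familiar from locally simulatable proofs [14]. Liu [15] recently derived two-message quantum interactive proofs for $\mathsf{PSPACE}$ from sum-check. There the hard quantity is the optimal value of a game, whereas here all target values are known and a solution is guaranteed to exist.

The upper bound follows the use of matrix multiplicative weights [16] in polynomial space by Jain, Upadhyay, and Watrous [17]. It uses a diagonal correction in the spirit of Ref. [18] and the sketch of Ref. [19]. Our treatment of mixed states uses standard block-encoding tools [20].

## IV. The universality of efficient embedding quantum kernels

**Theorem 1 (Universality of efficient EQKs).** *There is a classically efficient sequence $k^\star$ of multilinear kernels such that the following are equivalent:*

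1. *Every quantum efficient family of kernels is embedding efficient.*
2. *The sequence $k^\star$ is embedding efficient.*
3. *$\mathsf{BQP}=\mathsf{PSPACE}$.*

*If they hold, feature states on $\mathcal O(\log(s/\varepsilon))$ qubits suffice in statement 1.*

We first state the three ingredients. The first bounds the cost of finding features.

**Proposition 2 (Features in polynomial space).** *For every quantum efficient family there are powers of two $B,J\le\mathrm{poly}(s,1/\varepsilon)$ and dyadic numbers $f_1(x),\dots,f_J(x)\in[-1,1]$ of polynomial length, computable from $z,\varepsilon,x$ in space $\mathrm{poly}(s,1/\varepsilon)$, such that*
$$\Big|k_z(x,x')-\frac{B^2}J\sum_jf_j(x)f_j(x')\Big|\le\varepsilon\quad\text{for all }x,x'.$$

The second gives a kernel whose feature maps all contain the answers to a $\mathsf{PSPACE}$-complete problem. Given points $x_y$, we identify a feature map $F$ with the linear map $|y\rangle\mapsto F(x_y)$.

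**Proposition 3 (A complete kernel).** *There are a classically efficient sequence $k^\star$ of antipodal kernels on bit strings, polynomials $t(s),m(s)$, and accuracies $1/\mathrm{poly}(s)\le\varepsilon_s\le10^{-5}$ with the following property. Let*
$$Q=\tfrac12\left(\mathbb I+H^{\otimes t}\otimes\mathbb I_{2^m}\right).$$
*For each quantified Boolean formula $\xi$ of length $s$ there are points $x_y$, $y\in\{0,1\}^{t+m}$, computable from $\xi,y$ in polynomial time, such that every $\varepsilon_s$-feature map $F$ of $k_s^\star$ satisfies*
$$\|FQ\|_{\rm av}\ge0.08\ \text{ if $\xi$ is true},\qquad \|FQ\|_{\rm av}\le0.01\ \text{ if $\xi$ is false}.$$

Measuring this norm requires interference between the features of different inputs. The qubits discarded while preparing $\rho(x)$ may record $x$ and destroy that interference. The third ingredient removes this obstacle.

**Lemma 4 (Coherent features from mixed states).** *Suppose an EQK is within $\varepsilon$ of an antipodal kernel $k$. From its description one can construct, in time polynomial in its size, $a$, and $1/\varepsilon$, a number $\alpha\le\mathrm{poly}(a,1/\varepsilon)$ and a unitary circuit*
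$$|x\rangle|0\rangle|0\rangle\mapsto\alpha^{-1}|x\rangle|0\rangle|\chi(x)\rangle+|x\rangle|\perp_x\rangle,$$
*where $|\perp_x\rangle$ has no component with the middle, or flag, register equal to $0$. Moreover, $k$ has an $\varepsilon$-feature map $F$ such that, for every list of points and every real orthogonal projector $Q$,*
$$\tfrac12\left(\|FQ\|_{\rm av}^2-9\varepsilon\right)\le\|\chi Q\|_{\rm av}^2\le\|FQ\|_{\rm av}^2. \tag{3}$$

Proposition 2 is proved in Appendix A, Proposition 3 in Section V, and Lemma 4 in Appendix B. The last two combine into the following algorithm.

> **Algorithm 1: Deciding a formula from an embedding**
>
> **Require:** A formula $\xi$ of length $s$ and an EQK within $\varepsilon_s$ of $k^\star_s$.
>
> 1. Apply the circuit of Lemma 4 to the uniform superposition of the points $x_y$, keeping $y$ and uncomputing $x_y$.
> 2. Measure the flag, and measure $\{Q,\mathbb I-Q\}$ on $y$. Record a success if the outcomes are $0$ and $Q$.
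> 3. Repeat $\mathcal O(\alpha^4)$ times. Return "true" if and only if the frequency of success exceeds $0.0015\,\alpha^{-2}$.

*Proof of Theorem 1.* Take the multilinear extension of the sequence in Proposition 3. Statement 1 clearly implies statement 2.

Assume statement 2. Construct an EQK of accuracy $\varepsilon_s$, restrict it to bit strings, and run Algorithm 1. A trial succeeds with probability $\alpha^{-2}\|\chi Q\|_{\rm av}^2$. By Proposition 3 and Eq. (3), this is at least $0.003\,\alpha^{-2}$ for true formulas and at most $0.0001\,\alpha^{-2}$ for false ones. The algorithm distinguishes these cases with probability $0.99$, and the EQK is accurate with probability at least $2/3$. A majority vote decides $\xi$ in quantum polynomial time. Since $\mathsf{BQP}\subseteq\mathsf{PSPACE}$ [21], statement 3 follows.

Assume statement 3. Every bit of the features in Proposition 2 can then be computed in quantum polynomial time with exponentially small error. We encode them by a diagonal variant of Algorithm 1 of Ref. [1],
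$$\rho(x)=\frac1J\sum_j|j\rangle\langle j|\otimes\frac{\mathbb I+f_j(x)Z}2, \tag{4}$$
where $Z$ is the Pauli matrix. This state has $n=1+\log_2J$ qubits, and
$$2^n\operatorname{tr}\{\rho(x)\rho(x')\}-1=\frac1J\sum_jf_j(x)f_j(x').$$
Taking $a=2^nB^2$, $p=c=1$, and $b=0$ proves statement 1. ∎

Question 1 of Ref. [1] is restricted to sequences that are not classically efficient. This restriction does not change the answer.

**Corollary 5 (Answer to Question 1).** *Suppose some quantum efficient sequence is not classically efficient, so that the question is not vacuous. Then all such sequences are embedding efficient if and only if $\mathsf{BQP}=\mathsf{PSPACE}$.*

*Proof.* Sufficiency is part of Theorem 1. For necessity, let $k'$ be such a sequence. Then so is $\frac12[k^\star(x,x')+k'(u,u')]$ on the product domain. In an EQK for it, fix $u=u'=0$, double $a$ and $b$, and add an estimate of $k'(0,0)$ to $b$. This gives an EQK for $k^\star$. ∎

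**Remark (Existence of small circuits).** One EQK for $k_s^\star$ decides all formulas of length $s$. The same proof therefore shows that polynomial-size EQKs with polynomial $a$ *exist* for all efficient kernels if and only if $\mathsf{PSPACE}\subseteq\mathsf{BQP/poly}$. Allowing the embedding to query an oracle $O$ does not help unless $\mathsf{PSPACE}\subseteq\mathsf{BQP}^O$.

**Remark (Pure states).** The equivalence also holds if only pure feature states are admitted. Let $\hat k$ be the approximation in Proposition 2, and put $w(x)=(\Lambda,Bf(x)/\sqrt J)$. Then
$$\frac{\langle w(x),w(x')\rangle^2}{2\Lambda^2}-\frac{\Lambda^2}2=\hat k(x,x')+\frac{\hat k(x,x')^2}{2\Lambda^2}.$$
Take $\Lambda=\lceil1/\varepsilon\rceil$, the state $w(x)/\|w(x)\|$, and $p(x)=\|w(x)\|^2/(\Lambda^2+B^2)$.

**Remark (Exponential prefactors).** Drop the bound on $a$, and suppose a deterministic polynomial-time algorithm outputs an EQK within $\varepsilon_s$ of $k_s^\star$, using Hadamard, phase, and Toffoli gates. Acceptance probabilities are then $\mathsf{GapP}$ functions divided by known powers of two [22]. For the map $F$ of Appendix B, $\|FQ\|_{\rm av}^2$ is an exponential sum of products of these, with known rational coefficients. Comparing it with a threshold is in $\mathsf{PP}$, so $\mathsf{PP}=\mathsf{PSPACE}$.

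## V. A complete kernel

We now prove Proposition 3. We express a formula as a large sparse linear system and store a solution in feature vectors. Individual inner products will be almost independent of that solution, yet every approximate feature map will have to solve the system again.

### A. From interactive proofs to linear equations

We use Shamir's theorem [12] in its public-coin form with perfect completeness. For each language in $\mathsf{PSPACE}$, an input of length $s$ determines a complete binary tree of depth $\ell=\mathrm{poly}(s)$. Inner nodes are prover nodes or coin nodes, and leaves accept or reject. These labels are computable in polynomial time. Play descends the tree, with each child chosen by the prover or by a fair coin. If $q(h)$ is the least rejection probability the prover can achieve from node $h$, then $q(\text{root})=0$ for members of the language and $q(\text{root})\ge1/2$ otherwise.

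Given $\xi$, take one tree for the claim that $\xi$ is true and one for the claim that it is false. Call their roots $\mathrm{yes}$ and $\mathrm{no}$. Introduce a variable $v_h$ for each node and one further variable $v_\star$. Impose
$$\begin{aligned}
&v_h-v_{h0}=0,\quad v_h-v_{h1}=0&&\text{at prover nodes},\\
&v_h-\tfrac12(v_{h0}+v_{h1})=0&&\text{at coin nodes},\\
&v_h=0&&\text{at accepting leaves},\\
&v_\star-v_{\rm yes}-v_{\rm no}=0,
\end{aligned}\tag{5}$$
where $h0,h1$ are the children of $h$. Finally, add the equation $v_\star=1/8$.

**Lemma 6 (Solutions of the system).** *The system has a real solution with all $|v_h|\le1/4$. If vectors $u_h$ in a normed space satisfy each equation in (5) up to error $\eta$, then the vector at the root of the correct claim has norm at most $(\ell+1)\eta$.*

*Proof.* Set $v=0$ on the tree of the correct claim. On the other tree set $v_h=\theta_hq(h)$, starting from $\theta_{\rm root}=1/(8q(\text{root}))\le1/4$. The children of a coin node inherit its value of $\theta$. At a prover node put $\theta_{hi}=\theta_hq(h)/q(hi)$, or $\theta_{hi}=0$ if $q(hi)=0$. Since $q(h)=\min_iq(hi)$ there, we get $v_{hi}=v_h$ and $\theta_{hi}\le\theta_h$. The other equations hold because $q$ averages at coin nodes and vanishes at accepting leaves.

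For the second claim, we show that $\|u_h\|\le(j+1)\eta$ at every node of height $j$ with $q(h)=0$. Such a node is an accepting leaf, a prover node with a child where $q=0$, or a coin node with $q=0$ at both children. Induction on $j$ handles each case. ∎

Divide the equations in (5) by $4$ and write the whole system as
$$\sum_hA_{eh}v_h=\beta_e,\qquad\sum_h|A_{eh}|\le1 .$$
Here $\beta_e=0$ except in the equation $v_\star=1/8$. We write $h\in e$ if $A_{eh}\ne0$. Two variables are *neighbors* if they occur in a common equation. Each variable has at most five neighbors, counting itself. From now on $v$ is the solution built in Lemma 6.

### B. Hiding the solution

Give all variables and equations distinct, efficiently decodable names of a common length $\lambda=\ell+\mathcal O(1)$. Set
$$t=2(\ell+s),\qquad m=\lambda(t+2),\qquad N=2^{t+m}.$$
View $\mathbb R^N$ as $t$ qubits followed by $m$ qubits. Let $Y_j$ apply $H$ to the first $j\le t$ qubits. Put $Y=Y_t$, so that $Q=(\mathbb I+Y)/2$ and $\operatorname{tr}Q=N/2$. For $w\in\{0,1\}^m$, let $U_w=\mathbb I\otimes H^w$. It commutes with $Q$ and with every $Y_j$.

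We store $v_h$ in the range of $Q$ and put a mask in its orthogonal complement. Choose vectors $\mu_h$ with
$$\langle\mu_h,\mu_{h'}\rangle=\begin{cases}\delta_{hh'}-v_hv_{h'}&\text{for neighbors},\\0&\text{otherwise}.\end{cases}$$
They exist because this matrix is diagonally dominant with positive diagonal: it differs from the identity in at most five entries per row, each by at most $1/16$. Define linear maps on $\mathbb R^N$ by
$$\Psi_hy=(v_hQy)\oplus\big((\mathbb I-Q)y\otimes\mu_h\big),\qquad\Psi_e=\sum_hA_{eh}\Psi_h .$$
All of them have operator norm at most $1$. The products
$$\Psi_h^{\mathsf T}\Psi_{h'}=v_hv_{h'}Q+\langle\mu_h,\mu_{h'}\rangle(\mathbb I-Q)$$
act only on the first $t$ qubits. For neighbors they equal
$$\Psi_h^{\mathsf T}\Psi_{h'}=\delta_{hh'}(\mathbb I-Q)+v_hv_{h'}Y. \tag{6}$$
In this expression the unknown solution multiplies only $Y$, whose entries are exponentially small. For $h\in e$ we have $\beta_ev_h=\beta_e^2$, so Eq. (6) gives
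$$\begin{aligned}
\Psi_e^{\mathsf T}\Psi_h&=A_{eh}(\mathbb I-Q)+\beta_e^2Y,\\
\Psi_e^{\mathsf T}\Psi_e&=\Big(\sum_hA_{eh}^2\Big)(\mathbb I-Q)+\beta_e^2Y .
\end{aligned}\tag{7}$$
These products do not involve the solution at all.

To hide the correlations between distant variables, we express them in different bases. Let $E(h),E(e)\in\{0,1\}^m$ consist of $t+2$ copies of the respective name. For $h\in e$ and $0\le i\le m$, let $w(e,h,i)$ be the first $i$ bits of $E(e)$ followed by the last $m-i$ bits of $E(h)$. We define two kinds of *registers* $r$:

| Register $r$ | Ends | Frame | Map $\Phi_r$ |
|---|---|---|---|
| Transport $(e,h,i)$, with $h\in e$, $0\le i\le m$ | $e,h$ | $w(e,h,i)$ | $\Psi_hU_{w(e,h,i)}$ |
| Test $(e,j)$, with $0\le j\le t$ | $e$ | $E(e)$ | $\Psi_eU_{E(e)}Y_j$ |

Transport registers move a variable into the basis of an equation, one gate at a time. Test registers check the equation on the range of $Q$.

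A data point is a tuple $(\varsigma,\xi,r,y)$, with sign $\varsigma=\pm1$, formula $\xi$ of length $s$, register $r$, and $y\in\{0,1\}^{t+m}$. It is encoded in $d=\mathrm{poly}(s)$ bits, starting with the sign. We define
$$k_s^\star\big((\varsigma,\xi,r,y),(\varsigma',\xi',r',y')\big)=\varsigma\varsigma'\,\delta_{\xi\xi'}\,\langle y|\Phi_r^{\mathsf T}\Phi_{r'}|y'\rangle. \tag{8}$$
Invalid encodings are recognizable in polynomial time and receive the zero feature vector. Equation (8) is a Gram matrix of vectors of norm at most $1$, so it is a kernel. It is antipodal by construction.

### C. Evaluating the kernel

**Lemma 7 (Classical efficiency).** *The kernel $k^\star_s$ can be evaluated within $\varepsilon$ in deterministic time $\mathrm{poly}(s,1/\varepsilon)$, and within $2^{-s}$ in time $\mathrm{poly}(s)$.*

*Proof.* Let $r,r'$ have frames $w,w'$. Then $\Phi_r^{\mathsf T}\Phi_{r'}=Z\otimes H^{w\oplus w'}$, where $Z$ acts on the first $t$ qubits and $\|Z\|\le1$. There are three cases.

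1. *The registers have no common end.* In each frame, all but at most one of the $t+2$ blocks spell the name of an end. So $w$ and $w'$ differ in at least $t$ positions, and all entries of the block have magnitude at most $2^{-t/2}$.
2. *Both are transport registers, with a common end.* Their variables $h,h'$ are neighbors. By Eq. (6),
$$Z=\tfrac12\delta_{hh'}\mathbb I+\left(v_hv_{h'}-\tfrac12\delta_{hh'}\right)H^{\otimes t}.$$
Omitting the second term changes each entry by at most $2^{-t/2}$.
3. *One is a test register $(e,j)$, and $e$ is an end of the other.* Equation (7) gives $Z$ exactly, without reference to $v$.

What remains in each case is a known combination of at most two tensor products of Hadamard and identity matrices. Its entries are easy to compute. This gives accuracy $2^{1-t/2}\le2^{-s}$ in time $\mathrm{poly}(s)$.

If $\varepsilon<2^{1-t/2}$, then $2^\ell\le2/\varepsilon$. We can then traverse both trees and compute $v$ exactly in time $\mathrm{poly}(s,1/\varepsilon)$. Once $v$ is known, every block is again an explicit combination of two such tensor products. ∎

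### D. Every feature map contains the answer

*Proof of Proposition 3.* Put
$$\varepsilon=\varepsilon_s=[375(4\ell+9)(m+t+3)]^{-2},\qquad\delta=3\sqrt\varepsilon .$$
Let $F$ be an $\varepsilon$-feature map. Fix $\xi$ and define $F_r|y\rangle=F(+1,\xi,r,y)$. The exact features obey the relations
$$\begin{aligned}
\Phi_{e,h,0}&=\Phi_{e',h,0},&\Phi_{e,h,i+1}&=\Phi_{e,h,i}\,U_{w(e,h,i)\oplus w(e,h,i+1)},\\
\Phi_{e,0}&=\sum_hA_{eh}\Phi_{e,h,m},&\Phi_{e,j+1}&=\Phi_{e,j}\,Y_jY_{j+1}.
\end{aligned}\tag{9}$$
Each matrix multiplying on the right is the identity or a single Hadamard gate. Each column of each relation is thus a vanishing combination of feature vectors, with coefficients of $1$-norm at most $1+\sqrt2<3$. By Eq. (1), the maps $F_r$ satisfy the same relations up to $\delta$ in $\|\cdot\|_{\rm av}$.

For each variable $h$, fix an efficiently computable equation $e(h)\ni h$ and put
$$u_h=F_{e(h),h,0}\,U_{E(h)}Q .$$
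For any $e\ni h$, summing the errors along the first line of Eq. (9) gives
$$\|F_{e,h,m}U_{E(e)}Q-u_h\|_{\rm av}\le(m+1)\delta.$$
The relation for $\Phi_{e,0}$ then gives
$$\Big\|F_{e,0}U_{E(e)}Q-\sum_hA_{eh}u_h\Big\|_{\rm av}\le(m+2)\delta. \tag{10}$$

The last relation gives $\|F_{e,t}-F_{e,0}Y\|_{\rm av}\le t\delta$. Hence $F_{e,0}Q$ is within $t\delta/2$ of $S_e=(F_{e,0}+F_{e,t})/2$. The exact counterpart of $S_e$ is $\Psi_eQU_{E(e)}$. Since $\Psi_eQ=\beta_eQ\oplus0$, its squared norm is $\beta_e^2/2$. By Eq. (1), $\|S_e\|_{\rm av}$ is within $\sqrt\varepsilon$ of $\beta_e/\sqrt2$.

Also $\|F_{e,0}U_{E(e)}Q\|_{\rm av}=\|F_{e,0}Q\|_{\rm av}$. Combining these bounds with Eq. (10), we obtain for every equation $e$
$$\Big|\,\Big\|\sum_hA_{eh}u_h\Big\|_{\rm av}-\frac{\beta_e}{\sqrt2}\Big|\le\eta:=(m+t+3)\delta .$$

So the $u_h$ satisfy Eq. (5) up to $4\eta$, and $\|u_\star\|_{\rm av}\ge1/(8\sqrt2)-\eta$. Our choice of $\varepsilon$ gives $(4\ell+9)\eta=0.008$. If $\xi$ is false, Lemma 6 yields $\|u_{\rm no}\|_{\rm av}\le4(\ell+1)\eta\le0.01$. If $\xi$ is true, it yields the bound $4(\ell+1)\eta$ for $u_{\rm yes}$, and therefore
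$$\|u_{\rm no}\|_{\rm av}\ge\frac1{8\sqrt2}-(4\ell+9)\eta\ge0.08 .$$
Finally, take $r=(e(\mathrm{no}),\mathrm{no},0)$ and $x_y=(+1,\xi,r,y)$. Then $\|FQ\|_{\rm av}=\|u_{\rm no}\|_{\rm av}$. Together with Lemma 7, this proves the proposition. ∎

## VI. The universality of efficient shift-invariant embedding quantum kernels

Call a family *smooth shift-invariant* if $k_z(x,x')=k_z(x-x')$ for a continuous PSD function on $\mathbb R^d$ with $k_z(0)=1$ and $|\partial_i^2k_z(0)|\le\mathrm{poly}(s)$. Small embeddings always exist for these kernels [1]. We determine when they can be found from the specification $z$.

**Theorem 8 (Shift-invariant kernels).** *Every quantum efficient, smooth shift-invariant family is embedding efficient if and only if $\mathsf{PromiseBQP}=\mathsf{PromiseQCMA}$.*

*Proof.* Suppose the classes are equal. If a bounded function $g(u,v)$ of bit strings can be estimated efficiently on a quantum computer, then so can $\max_vg$ and $\min_vg$. Indeed, deciding between $\max_vg\ge\theta+\delta$ and $\max_vg\le\theta$ is in $\mathsf{PromiseQCMA}$, and we can scan over $\theta$.

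By Ref. [5], polynomially many frequencies $\omega_j$ drawn from the spectral measure give, with high probability, an average of $\cos\langle\omega_j,x-x'\rangle$ that is uniformly within $\varepsilon/4$ of $k_z$. By Markov's inequality we may also take their norms to be polynomial. We can therefore restrict both frequencies and inputs to polynomially many bits, at negligible loss.

Given a prefix of an encoded list of frequencies, consider the least uniform error among its completions. This is a minimum of a maximum, so it can be estimated efficiently. Choosing one bit at a time, with total loss at most $\varepsilon/4$, finds a good list. Equation (4) embeds its sine and cosine features.

For the converse, we use the randomized reduction of Ref. [23]. It maps no-instances of a $\mathsf{PromiseQCMA}$ problem to verifiers that accept every string with probability at most $1/3$. With inverse-polynomial probability, it maps a yes-instance to a verifier that accepts one string $w$ with probability at least $2/3$ and all others with probability at most $1/3$. Since candidates can be checked, it suffices to find $w$ given a verifier $z$ of the latter kind. We may assume $0\ne w\in\{0,1\}^d$.

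Following the idea of Ref. [10], let $\Gamma(\Delta)=\prod_{i=1}^d\cos^2(\pi\Delta_i/2)$ and define
$$k_z(\Delta_0,\Delta)=\cos(\pi\Delta_0)\,[\Gamma(\Delta)+\Gamma(\Delta-w)] .$$
The Fourier coefficients of $\Gamma$ are nonnegative, and the shift multiplies each by $\pm1$. So this is a smooth shift-invariant family. The bracket equals the probability that $u\in\{0,w\}$ when the bits $u_i$ are independent with means $\sin^2(\pi\Delta_i/2)$. Hence the family is quantum efficient.

On bit strings $k_z$ is antipodal, and on the points $x_y=(0,y)$ it is the indicator of $y\oplus y'\in\{0,w\}$. Take an EQK of accuracy $\varepsilon=1/(1000d)$. Apply Lemma 4 to the uniform superposition of these points, repeat until the flag is $0$, and measure $y$ in the Hadamard basis. Call the outcome $\omega$.

The event $\omega\cdot u=1\bmod2$ corresponds to the projector $Q_u|y\rangle=(|y\rangle-|y\oplus u\rangle)/2$. By Eq. (1), $\|FQ_u\|_{\rm av}^2$ is at most $\varepsilon$ for $u=w$ and at least $1/2-\varepsilon$ for $u\notin\{0,w\}$. Applying Eq. (3) to $Q_u$ and to $\mathbb I$ shows that the flag is $0$ with inverse-polynomial probability, and that
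$$\Pr[\omega\cdot w=1]\le3\varepsilon,\qquad\Pr[\omega\cdot u=1]\ge\tfrac15\quad(u\notin\{0,w\}).$$
After $10d$ samples, $w$ is the only nonzero string orthogonal to all of them, except with probability $0.03+2^d(4/5)^{10d}<1/4$. Gaussian elimination finds it. ∎

Efficient sampling from the spectral measure implies embedding efficiency [1]. Theorem 8 therefore also answers the sampling question raised there. Unless $\mathsf{PromiseBQP}=\mathsf{PromiseQCMA}$, the ability to evaluate a family of kernels does not give the ability to sample their spectra.

## VII. Outlook

### A. Constant accuracy

Proposition 3 needs inverse-polynomial accuracy, because errors accumulate along the registers and down the trees. We do not know whether embedding with a fixed constant error remains $\mathsf{PSPACE}$-hard.

### B. Exactly computable kernels

On bit strings, $k^\star_s$ can be evaluated within $2^{-s}$ in polynomial time, which is far more than Definition 1 asks. Its later digits depend on the hidden solution. The exact condition for universality among kernels computable in time $\mathrm{poly}(s,\log(1/\varepsilon))$ remains open.

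### C. Learning from a fixed distribution

Like Ref. [1], we require one embedding to reproduce the kernel on the whole domain. A learner with samples from a fixed distribution can adapt its features to them [8]. Our results therefore do not assert a learning advantage for kernels without efficient embeddings.

## VIII. Conclusion

We have determined when efficient embedding quantum kernels capture all efficient quantum kernels. Approximate features can always be computed in polynomial space, and for one smooth, classically efficient kernel, preparing them as quantum states is enough to solve every problem in $\mathsf{PSPACE}$. For smooth shift-invariant families the corresponding class is $\mathsf{QCMA}$. Unless $\mathsf{BQP}=\mathsf{PSPACE}$, efficient embeddings must rely on structure beyond smoothness and efficient evaluation.

## References

[1] E. Gil-Fuster, J. Eisert, and V. Dunjko, On the expressivity of embedding quantum kernels, Mach. Learn.: Sci. Technol. **5**, 025003 (2024), arXiv:2309.14419.

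[2] V. Havlíček *et al.*, Supervised learning with quantum-enhanced feature spaces, Nature **567**, 209 (2019).

[3] M. Schuld and N. Killoran, Quantum machine learning in feature Hilbert spaces, Phys. Rev. Lett. **122**, 040504 (2019).

[4] H.-Y. Huang *et al.*, Power of data in quantum machine learning, Nat. Commun. **12**, 2631 (2021).

[5] A. Rahimi and B. Recht, Random features for large-scale kernel machines, Adv. Neural Inf. Process. Syst. **20** (2007).

[6] S. Shin, R. Sweke, and H. Jeong, Quantum kernels through the lens of entangled tensor kernels, arXiv:2503.20683.

[7] J. Tanner, C.-F. Kam, and J. Wang, Non-variational supervised quantum kernel methods: a review, arXiv:2604.07896.

[8] M.-F. Balcan, A. Blum, and S. Vempala, Kernels as features: On kernels, margins, and low-dimensional mappings, Mach. Learn. **65**, 79 (2006).

[9] A. Blass and Y. Gurevich, Equivalence relations, invariants, and normal forms, SIAM J. Comput. **13**, 682 (1984).

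[10] L. Fortnow and J. A. Grochow, Complexity classes of equivalence problems revisited, Inf. Comput. **209**, 748 (2011).

[11] D. R. Simon, On the power of quantum computation, SIAM J. Comput. **26**, 1474 (1997).

[12] A. Shamir, IP = PSPACE, J. ACM **39**, 869 (1992).

[13] S. Aaronson and A. Ambainis, Forrelation: A problem that optimally separates quantum from classical computing, Proc. STOC (2015).

[14] A. Broadbent and A. B. Grilo, QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge, SIAM J. Comput. **51**, 1400 (2022).

[15] Y. Liu, Two messages suffice for quantum interactive proof systems, arXiv:2611.31236.

[16] S. Arora and S. Kale, A combinatorial, primal-dual approach to semidefinite programs, J. ACM **63**, 12 (2016).

[17] R. Jain, S. Upadhyay, and J. Watrous, Two-message quantum interactive proofs are in PSPACE, Proc. FOCS (2009).

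[18] F. G. S. L. Brandão, R. Kueng, and D. Stilck França, Faster quantum and classical SDP approximations for quadratic binary optimization, Quantum **6**, 625 (2022).

[19] N. Alon, Y. Matias, and M. Szegedy, The space complexity of approximating the frequency moments, J. Comput. Syst. Sci. **58**, 137 (1999).

[20] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, Proc. STOC (2019).

[21] E. Bernstein and U. Vazirani, Quantum complexity theory, SIAM J. Comput. **26**, 1411 (1997).

[22] L. Fortnow and J. Rogers, Complexity limitations on quantum computation, J. Comput. Syst. Sci. **59**, 240 (1999).

[23] D. Aharonov, M. Ben-Or, F. G. S. L. Brandão, and O. Sattath, The pursuit of uniqueness: Extending Valiant–Vazirani theorem to the probabilistic and quantum settings, Quantum **6**, 668 (2022).

## Appendix A: Feature maps in polynomial space

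Here "polynomial" refers to $s$ and $1/\varepsilon$. We use the standard regret bound for matrix multiplicative weights.

**Theorem A.1 (Multiplicative weights [16]).** *Let $G_1,\dots,G_T$ be symmetric $D\times D$ matrices of norm at most $L$, possibly chosen adaptively. Let $0<\delta\le L$ and $T\ge4L^2\delta^{-2}\ln D$. The density matrices $\varrho_t\propto\exp\big(\frac\delta{2L^2}\sum_{t'<t}G_{t'}\big)$ satisfy*
$$\frac1T\sum_t\operatorname{tr}\{G_t\varrho_t\}\ge\frac1T\sum_t\operatorname{tr}\{G_t\varrho\}-\delta$$
*for every density matrix $\varrho$.*

Appending a zero row and column gives the same bound for PSD matrices of trace at most $1$. Diagonal gains give the bound for probability vectors.

*Proof of Proposition 2.* Put $\delta=\varepsilon/11$. Round the inputs to a grid of $M\le2^{\rm poly}$ points, changing the kernel by at most $\delta$. Let $K$ be the Gram matrix on this grid.

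The output distribution of the evaluation algorithm can be computed in polynomial space [21]. Taking medians, symmetrizing, and clipping gives a fixed symmetric matrix $\tilde K$, with entries in $[-1,1]$ and within $\delta$ of those of $K$. This matrix need not be PSD, so we must first find a nearby Gram matrix.

**Step 1: Matching one average of entries.** Let $\pi$ be a strictly positive distribution on triples $(i,j,\varsigma)$, with $i,j\le M$ and $\varsigma=\pm1$. Define
$$C=\mathbb E_\pi\,\varsigma\,\frac{|i\rangle\langle j|+|j\rangle\langle i|}2,\qquad V=\mathbb E_\pi\frac{|i\rangle\langle i|+|j\rangle\langle j|}2 .$$
We construct a PSD matrix $X$ with diagonal at most $1$ such that
$$\operatorname{tr}\{CX\}\ge\operatorname{tr}\{CK\}-2\delta. \tag{A1}$$

The matrices $V\pm C$ are PSD by diagonal dominance, so $C'=V^{-1/2}CV^{-1/2}$ has norm at most $1$. Run Theorem A.1, in its version with trace at most $1$, on the gains $G_t=C'-\Pi_t/\delta$. Here $\Pi_t$ projects onto the coordinates where $(\varrho_t)_{ii}>V_{ii}$. Write $e_t=\operatorname{tr}\{\Pi_t(\varrho_t-V)\}$.

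Compare with $\varrho=V^{1/2}KV^{1/2}$, whose diagonal is at most that of $V$ and whose trace is at most $1$. This gives
$$\frac1T\sum_t\left(\operatorname{tr}\{C'\varrho_t\}-\frac{e_t}\delta\right)\ge\operatorname{tr}\{CK\}-\delta. \tag{A2}$$

Let $S_t$ be diagonal with entries $\max\{(\varrho_t)_{ii},V_{ii}\}^{1/2}$. The matrix $X_t=S_t^{-1}\varrho_tS_t^{-1}$ is PSD with diagonal at most $1$. With $W_t=V^{1/2}S_t^{-1}\le\mathbb I$, we have $\operatorname{tr}\{CX_t\}=\operatorname{tr}\{C'W_t\varrho_tW_t\}$. Moreover,
$$\|(\mathbb I-W_t)\varrho_t^{1/2}\|_F^2=\sum_{i:\,(\varrho_t)_{ii}>V_{ii}}\left(\sqrt{(\varrho_t)_{ii}}-\sqrt{V_{ii}}\right)^2\le e_t .$$
By Cauchy–Schwarz, the trace norm of $W_t\varrho_tW_t-\varrho_t$ is at most $2\sqrt{e_t}\le e_t/\delta+\delta$. So by Eq. (A2), the average $X$ of the $X_t$ satisfies Eq. (A1). The matrix $K$ was used only in the analysis.

**Step 2: Matching all entries.** Run Theorem A.1 on distributions $\pi$ over triples. In each round obtain $X$ from Step 1, and give $(i,j,\varsigma)$ the gain $\varsigma(\tilde K_{ij}-X_{ij})\in[-2,2]$. By Eq. (A1), the expected gain $\operatorname{tr}\{C(\tilde K-X)\}$ is at most $3\delta$. Every fixed triple therefore has average gain at most $4\delta$. Thus the average $\bar X$ over the rounds is entrywise within $5\delta$ of $K$.

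The matrix $\bar X$ is an average of matrices $X_t$ with explicit factors $S_t^{-1}\varrho_t^{1/2}$. Concatenating and scaling these factors gives vectors $g_1,\dots,g_M$ of norm at most $1$ and dimension $2^{\rm poly}$, with Gram matrix $\bar X$.

**Step 3: Space and precision.** Both loops have polynomially many rounds. Each $\varrho_t$ and $\varrho_t^{1/2}$ is a normalized exponential of a matrix of polynomial norm, so a Taylor polynomial of polynomial degree computes it within $2^{-\rm poly}$. All numbers are at most $2^{\rm poly}$ and all divisors are at least $2^{-\rm poly}$. Polynomially many bits therefore suffice within each round.

Rounding errors are not amplified between rounds, because Theorem A.1 applies to whichever gains were actually stored. In particular, choosing $\Pi_t$ from a rounded $\varrho_t$ changes $\operatorname{tr}\{\Pi_t(\varrho_t-V)\}$ only by $2^{-\rm poly}$. We obtain dyadic vectors $g_i$ of norm at most $1$, with $|\langle g_i,g_j\rangle-K_{ij}|\le6\delta$.

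The computation consists of polynomially many stages. In each stage, an entry of an array is obtained from earlier arrays by elementary operations or by one sum of at most $2^{\rm poly}$ products. We recompute entries whenever they are needed. The recursion has polynomial depth and uses polynomial space at each level.

**Step 4: Reducing the dimension.** Let $r$ be a vector of four-wise independent uniform signs, generated from a seed of polynomial length [19]. The variables $\zeta_i=\langle r,g_i\rangle$ satisfy $\mathbb E\,\zeta_i\zeta_j=\langle g_i,g_j\rangle$ and $\mathbb E\,\zeta_i^4\le3$. Clipping $\zeta_i$ to $[-B,B]$ changes it by at most $\sqrt3/B$ in $L^2$. For $B\ge4/\delta$, this changes each expected product by at most $\delta$.

Take $J=\mathcal O(B^4\delta^{-2}\log M)$ independent seeds. By Hoeffding's inequality and a union bound, for some choice of seeds all empirical averages of clipped products are within $8\delta$ of $K$, and hence within $9\delta$ of $\tilde K$. In polynomial space, find the first tuple of seeds with the latter property. Let the features be the clipped values divided by $B$. The error is at most $10\delta$ on the grid and at most $11\delta=\varepsilon$ everywhere. ∎

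## Appendix B: From mixed feature states to coherent feature vectors

The idea is that the weighted states of each antipodal pair have nearly the same sum. Positivity then leaves little room for their difference on the subspace where that sum is small. A single reference state can therefore be used to probe all the features.

*Proof of Lemma 4.* Put
$$\tau=\mathbb I/2^n,\qquad P(x)=\sqrt a\,p(x)\rho(x),\qquad G(x)=P(x)-c\sqrt a\,p(x)\tau .$$
Then $\kappa(x,x')=\operatorname{tr}\{G(x)G(x')\}-b$. The offset $b$ cancels in combinations whose coefficients sum to zero. Since $k$ is antipodal,
$$F(x)=\tfrac12\,[G(x)-G(\bar x)]$$
is an $\varepsilon$-feature map into the Hermitian matrices. Fix any point $x_0$. The same cancellation gives
$$\|G(x)+G(\bar x)-G(x_0)-G(\bar x_0)\|_F\le4\sqrt\varepsilon. \tag{B1}$$

**Step 1: A filter.** Let $\sigma=(\rho(x_0)+\rho(\bar x_0)+\tau)/3$ and $R=\lceil(288a/\varepsilon)^2\rceil$. Expand $(1-u)^{-1/4}=\sum_j\gamma_ju^j$. The coefficients are positive and decreasing, with $\gamma_0=1$. Define
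$$g(\lambda)=\sum_{j<R}\gamma_j(1-\lambda^2)^j,\qquad T=\mathbb I-\sigma g(\sigma)^2 .$$
For $0<\lambda\le1$, the full series equals $\lambda^{-1/2}$, and the omitted tail is at most $(1-\lambda^2)^R\lambda^{-1/2}$. Hence $0\le T\le\mathbb I$ and $T\le2(\mathbb I-\sigma^2)^R$.

Write $[Z]=T^{1/2}ZT^{1/2}$ and $\zeta=\|[\sigma]\|_F$. Since $\operatorname{tr}\sigma=1$,
$$\zeta^2\le\max_{\lambda\ge0}4\lambda e^{-2R\lambda^2}\le\frac2{\sqrt R},\qquad\text{so}\qquad12\sqrt a\,\zeta\le\sqrt\varepsilon .$$

**Step 2: The filtered features are small.** For PSD matrices $A,A'$ we have $\operatorname{tr}\{AA'\}\ge0$. Therefore both $\|A\|_F$ and $\|A-A'\|_F$ are at most $\|A+A'\|_F$.

It follows that $[\rho(x_0)]$, $[\rho(\bar x_0)]$, and $[\tau]$ each have norm at most $3\zeta$. So $[G(x_0)]$ and $[G(\bar x_0)]$ have norm at most $6\sqrt a\,\zeta$, and $\|[G(x)-P(x)]\|_F\le3\sqrt a\,\zeta$ for all $x$. Using positivity and then Eq. (B1),
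$$\|[P(x)-P(\bar x)]\|_F\le\|[P(x)+P(\bar x)]\|_F\le4\sqrt\varepsilon+18\sqrt a\,\zeta .$$
Consequently,
$$\|[F(x)]\|_F\le2\sqrt\varepsilon+12\sqrt a\,\zeta\le3\sqrt\varepsilon. \tag{B2}$$

**Step 3: Comparing norms.** Let $|\sigma\rangle$ be the purification of $\sigma$ produced by a fixed circuit, and set
$$|\chi(x)\rangle=\big(F(x)g(\sigma)\otimes\mathbb I\big)|\sigma\rangle .$$
Let $Z$ be a real linear combination of the $F(x)$. It is Hermitian, and the same combination of the $\chi(x)$ has squared norm $\operatorname{tr}\{(\mathbb I-T)Z^2\}$. In an eigenbasis of $T$, with eigenvalues $t_i\in[0,1]$, this equals
$$\sum_{i,j}\Big(1-\frac{t_i+t_j}2\Big)|Z_{ij}|^2.$$
Since $1-t_it_j\le2-t_i-t_j$, we get
$$\tfrac12\left(\|Z\|_F^2-\|[Z]\|_F^2\right)\le\operatorname{tr}\{(\mathbb I-T)Z^2\}\le\|Z\|_F^2 .$$
Average this over the columns $Z$ of $FQ$. By Eq. (B2), the average of $\|[Z]\|_F^2$ is $\|[F]Q\|_{\rm av}^2\le\|[F]\|_{\rm av}^2\le9\varepsilon$. This proves Eq. (3).

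**Step 4: The circuit.** A unitary $V$ *block-encodes* the operator $\langle0|V|0\rangle$, where $|0\rangle$ is the state of its ancillas. Products and signed averages of block-encoded operators have efficient block-encodings [20].

Make the given circuits unitary by deferring measurements. If $U$ prepares a purification of a state, then the Hermitian unitary $U^\dagger\,\mathrm{SWAP}\,U$ block-encodes that state exactly, whatever the purifying register contains [20]. Computing, flagging acceptance, and uncomputing block-encodes the scalar $p(x)$. Both constructions work controlled on $x$. We can therefore block-encode $F(x)/(2\sqrt a)$, which is a signed average of four such products.

If $V$ is the Hermitian block-encoding of $\sigma$, then
$$\langle0|V(\mathbb I-|0\rangle\langle0|)V|0\rangle=\mathbb I-\sigma^2 .$$
One extra flag qubit implements the middle projector. This gives block-encodings of the powers of $\mathbb I-\sigma^2$, and so of $g(\sigma)/R$. Prepare $|\sigma\rangle$ and apply the block-encodings of $g(\sigma)/R$ and $F(x)/(2\sqrt a)$ in that order. With all their ancillas as the flag register, this is the required circuit, with $\alpha=2\sqrt a\,R$. ∎
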